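# Matching Query Bounds for Sperner's Lemma on Subdivisions of Arbitrary Triangulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the query complexity of Sperner's lemma depends on the triangulation, in any fixed dimension $d\ge 2$. To a triangulation with $n$ cells we attach two widths: $w_1$, which is the treewidth of its dual graph up to constant factors, and an $\ell_2$ analogue $w_2$. After a suitable constant number of barycentric subdivisions, the deterministic and randomized complexities both equal $w_1$, up to factors polylogarithmic in $n$. After a suitable $O(\log\log n)$ subdivisions, the quantum complexity equals $w_2$ up to such factors.

For $d=2$ no subdivision is needed, and all three complexities equal the treewidth up to such factors. As an application, we find the exponential growth rate of the cost of locating an envy-free cell in the triangulations of Su's cake-cutting method, when the players are arbitrary preference oracles.

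## 1 Introduction

Imagine $d+1$ people who wish to share the cake $[0,1]$ using $d$ cuts. The possible divisions form a $d$-dimensional simplex. The method of Simmons and Su [Su] triangulates this simplex, gives each vertex to a player, and colors the vertex by that player's favorite piece. Sperner's lemma supplies a fully colored cell, which represents an approximately envy-free division. Simplicial methods for fixed points and equilibria work in the same way, and the lemma holds for every triangulation. Given a triangulation, how many colors must be queried to find such a cell?

Matching classical bounds are known on the regular grid of scale $N$. Deng, Qi and Saberi [DQS], building on [HPV, CD], proved that the deterministic complexity on Kuhn's triangulation is $\Theta(N^{d-1})$. The planar case was known from [CS, FISV]. For fixed points on grids, Chen and Teng [CT] proved the corresponding randomized bound. Chen, Sun and Teng [CST] proved a quantum lower bound of $\Omega(N^{(d-1)/2})$, against $O(N^{d/2})$ from Grover search.

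For other triangulations, the closest work is that of Friedl, Ivanyos, Santha and Verhoeven [FISV]. They gave a deterministic algorithm whose cost is linear in a separation number plus the size of the boundary. Their lower bounds concern only the regular planar grid. Lower bounds on general graphs are known for local search [LTT, BCR] and for flows modulo two [GP]. A Sperner coloring, however, encodes a bounded *integer* flow, to which paths cannot be added freely.

We obtain three results. 1) We give bounds that match up to polylogarithmic factors, in all three query models, for an arbitrary triangulation after a mild subdivision. 2) In the plane we remove the subdivision. 3) We evaluate the bounds for Su's cake-cutting triangulations. The main ideas follow.

**Matching bounds after subdivision.** Split the cells into balanced parts and count the facets on the interface of each part. A classical search for a part of odd index pays the $\ell_1$ norm of these counts, and a quantum search pays the $\ell_2$ norm. This defines $w_1$ and $w_2$. We show that these searches are nearly optimal after $O(1)$ and $O(\log\log n)$ barycentric subdivisions, respectively. On such subdivisions, up to polylogarithmic factors, randomness gives no gain and quantum queries give at most a quadratic gain.

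For the lower bounds we draw a hard graph inside the dual graph. Classically it is a hypercube with about $w_1$ vertices, obtained from a routing theorem of Chuzhoy [Chu]. The main structural step is the quantum case. Using Räcke's decomposition [Rä], we show that the dual graph carries a square grid of side about $w_2$ with low congestion.

**Planar triangulations.** For every triangulation of a triangle, all three complexities equal the treewidth up to polylogarithmic factors. So no family of planar triangulations admits a quantum speedup by a power of $n$.

**Su's method.** Deng, Qi and Saberi preferred Kuhn's triangulation because barycentric subdivision converges slowly. We determine the price of that subdivision for arbitrary preference oracles. After $r$ rounds, finding an envy-free cell takes $(d!)^r$ classical queries, up to factors polynomial in $r$.

## 2 Triangulation, Index and Width

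Fix $d\ge2$. Constants may depend on $d$, logarithms are binary, and $\tilde\Omega$ hides factors polylogarithmic in $n$.

Let $\Delta=\{y\in\mathbb R_{\ge0}^{d+1}:\sum_i y_i=1\}$, with corners $e_0,\dots,e_d$. Let $T$ be a triangulation of $\Delta$ with $n\ge2$ *cells*, that is, $d$-simplices. A *Sperner coloring* gives each vertex $y$ a color $i$ with $y_i>0$. By Sperner's lemma, an odd number of cells are fully colored.

The triangulation is known to the algorithm, and a query returns the color of one vertex. We write $D(T)$, $R(T)$ and $Q(T)$ for the deterministic, randomized and quantum query complexities of finding a fully colored cell. The last two allow error $1/3$.

**Definition 1.** A triangulation $T^*$ is an *$(m,\Lambda)$-subdivision* of $T$ if each cell $\sigma$ of $T$ is a union of at most $\Lambda$ cells of $T^*$, each of $\ell_\infty$-diameter at most $1/m$ in the barycentric coordinates of $\sigma$.

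Thus $T$ is a $(1,1)$-subdivision of itself, and $j$ barycentric subdivisions give $m=(1+1/d)^j$ and $\Lambda=((d+1)!)^j$.

The *dual graph* $G$ has the set $V$ of cells of $T$ as its vertices. Two cells are adjacent if they share a facet. This graph is connected and has degree at most $d+1$. For $S\subseteq V$, let $c(S)$ be the number of edges leaving $S$. Given a Sperner coloring $\phi$ of $T^*$, let $\mathrm{index}(S,\phi)$ be the parity of the number of fully colored cells of $T^*$ inside the cells of $S$.

**Lemma 1.** The index of $S$ is determined by the colors of a known set of $O(\Lambda c(S))$ vertices.

*Proof.* Let $W$ be the set of vertices of $T^*$ that lie both in a cell of $S$ and in a cell of $V\setminus S$. The cells containing a given point are connected through facets containing that point. So each vertex of $W$ lies on a facet counted by $c(S)$, and $|W|\le(d+1)\Lambda c(S)$.

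Suppose that $\phi$ and $\phi'$ agree on $W$. Using $\phi$ on $S$ and $\phi'$ on $V\setminus S$ gives another Sperner coloring. Hence, modulo 2,
$$\mathrm{index}(S,\phi)=1-\mathrm{index}(V\setminus S,\phi')=\mathrm{index}(S,\phi').\qquad\square$$

### 2.1 Two widths

For $U\subseteq V$, call a set $S$ *$U$-small* if $|S\cap U|\le|U|/2$.

**Definition 2.** For $p\in\{1,2\}$, let
$$w_p=\max_{U\subseteq V,\ |U|\ge2}\ \min_{\mathcal S}\Big(\sum_{S\in\mathcal S}c(S)^p\Big)^{1/p},$$
where $\mathcal S$ ranges over the partitions of $V$ into $U$-small sets.

A set $X\subseteq V$ is *well-linked* if $c(S)\ge\min(|X\cap S|,|X\setminus S|)$ for every $S$. A graph of treewidth $t$ has a well-linked set of size $\Omega(t)$; see [HW].

**Proposition 1.**

1. $w_1=\Theta(\mathrm{tw}(G))$.
2. $w_2\le w_1\le w_2^2$, and $w_2=O(\sqrt n)$.
3. If $c(S)=\Omega(|S|^\gamma)$ whenever $|S|\le n/2$, then $w_p=\Omega(n^{\min(\gamma,1/p)})$.

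*Proof.* (1) Given $U$, an optimal tree decomposition has a bag whose removal leaves only $U$-small components. These components and the singletons of the bag form a partition of cost $O(\mathrm{tw}(G))$. Conversely, if $U$ is well-linked, then $c(S)\ge|S\cap U|$ for each $U$-small $S$, so $w_1\ge|U|$.

(2) The first claim holds because the $c(S)$ are nonnegative integers. For the second, partition $V$ into singletons.

(3) Take $U=V$ and use $\sum_S|S|^{p\gamma}\ge n^{\min(p\gamma,1)}$. $\square$

For Kuhn's triangulation of scale $N$, the relative isoperimetric inequality in $\Delta$ gives (3) with $\gamma=1-1/d$. Sweeping by hyperplanes bounds the treewidth by $O(N^{d-1})$. So in this case $w_1=\Theta(N^{d-1})$ and $w_2=\Theta(N^{d/2})$.

## 3 Finding a Sperner Simplex in a Subdivided Triangulation

### 3.1 Upper bound

We use divide and conquer on the index, as in [FISV, DQS]. The quantum step is a simple case of search with variable costs [Am2].

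**Algorithm 1.**

1. Set $U=V$.
2. If $U$ is a single cell, query all vertices of $T^*$ in it and return a fully colored cell.
3. Take a partition $\mathcal S$ attaining the minimum for $U$ in Definition 2.
4. Find $S\in\mathcal S$ such that $S\cap U$ has odd index. Replace $U$ by $S\cap U$ and go to step 2.

**Lemma 2.** Every $(m,\Lambda)$-subdivision $T^*$ satisfies $D(T^*)=O(\Lambda w_1\log^2n)$ and $Q(T^*)=O(\Lambda w_2\log^4n)$.

*Proof.* The index of $U$ is always odd, so the set sought in step 4 exists. There are at most $\log n$ rounds.

Let $c_S$ count the edges from $S\cap U$ to $V\setminus U$. Then $c(S\cap U)\le c(S)+c_S$ and $\sum_Sc_S=c(U)$. So the vector $(c(S\cap U))_{S\in\mathcal S}$ has $\ell_p$ norm at most $w_p+c(U)$. By induction, this norm is at most $iw_p$ in round $i$.

For $p=1$, compute every index by Lemma 1. A round costs $O(\Lambda w_1\log n)$ queries.

For $p=2$, group the nonempty sets $S\cap U$ into $O(\log n)$ classes according to $j=\lfloor\log c(S\cap U)\rfloor$. Grover search on a class of $t$ sets costs $O(\Lambda2^j\sqrt t)=O(\Lambda w_2\log n)$ queries. Repeating each search $O(\log n)$ times makes the total error at most $1/3$. $\square$

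### 3.2 Lower bound

We work with an intermediate problem on flows.

**Definition 3.** In $\mathrm{SINK}(H,s,K)$, the graph $H$, its vertex $s$ and the integer $K\ge1$ are known. The input is an integer flow $x$ of value one from $s$ to an unknown vertex $v$, with $|x_e|\le K$ on every edge. If $v=s$, the flow is a circulation. A query returns one value $x_e$, and the task is to find the *sink* $v$.

On a connected graph with at least two vertices, this needs at least one query. The first step turns flows into colorings.

**Lemma 3.** There are a constant $C_0$ and a cell $s$ of $T$ with the following property. Each input $x$ of $\mathrm{SINK}(G,s,K)$, with sink $v$, defines a coloring $\chi$ of all points of $\Delta$ such that:

1. $\chi(y)=i$ implies $y_i>0$, and $\chi(y)$ is determined by the values of $x$ at any one cell containing $y$.
2. Outside the interior of $v$, $\chi(y)$ is the position of a largest coordinate of $F(y)$. Here $F$ is a continuous map into $\partial\Delta$ that is $O(K)$-Lipschitz in the barycentric coordinates of each cell.
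3. If $T^*$ is an $(m,\Lambda)$-subdivision with $m\ge C_0K$, then every fully colored cell of $T^*$ lies in $v$.

The proof is in Appendix A.1. Next we need two hard graphs. In both, the source is the origin.

**Lemma 4.**

1. On the hypercube $\{0,1\}^r$, $r\ge2$, SINK with a suitable $K=O(r^3)$ needs $\Omega(2^r)$ randomized queries.
2. On the grid $\{0,\dots,k\}^2$, with $k\ge2$ a power of two, SINK with a suitable $K=O(\log^5k)$ needs $\Omega(k/\log k)$ quantum queries.

The proof is in Appendix A.2. It uses a bounded random circulation that hides the route taken by an added path.

We transfer these bounds to $G$ as follows.

**Definition 4.** A *system of $K$ tracks* for $H$ in $G$ assigns $K$ connected subgraphs of $G$, called tracks, to each edge of $H$. Two tracks must intersect whenever their edges have a common endpoint. The *overlap* is the largest number of tracks containing one vertex of $G$.

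**Lemma 5.** Suppose that $H$ has maximum degree $\delta$ and a system of $K$ tracks in $G$ with overlap less than $L$. Then, for any sources $o$ and $s$, a $q$-query algorithm for $\mathrm{SINK}(G,s,2L)$ gives an $O(\delta Lq)$-query algorithm of the same kind for $\mathrm{SINK}(H,o,K)$.

*Proof.* Fix an anchor vertex in each track. Add $G$ itself as one more track, with anchor $s$, and regard it as carrying a unit that enters $o$. Given a flow $x$ on $H$, put the $|x_g|$ units of each edge $g$ on its first $|x_g|$ tracks.

At each vertex of $H$, pair the entering units with the leaving units by a rule that depends only on the values of $x$ at that vertex. Exactly one entering unit stays unpaired, and it enters the sink $v$. For each pair, send one unit in $G$ from the anchor of the entering track to the anchor of the leaving track. Use a fixed simple path in the first track to a common vertex, followed by a fixed simple path in the second.

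Each used track of an edge receives one unit at its anchor. Each used track, except the unpaired one, sends one unit from its anchor. The result is therefore a flow of value one from $s$ to the anchor of the unpaired track.

Each track is used for at most two of the simple paths, so the flow is bounded by $2L$. Its value on an edge is determined by the values of $x$ at $2L$ or fewer vertices of $H$. Finally, its sink lies in at most $L$ tracks. This leaves at most $2L$ candidates for $v$, which we check directly. $\square$

**Lemma 6.** There is a constant $K_0$ such that, for every $s$, $\mathrm{SINK}(G,s,K_0)$ needs $\tilde\Omega(w_1)$ randomized queries.

*Proof.* We use the following theorem of Chuzhoy [Chu]. A well-linked set $X$ has a subset $X'$ of size $\Omega(|X|/\log^{O(1)}|X|)$ such that the pairs of any matching on $X'$ can be joined by paths using each edge $O(1)$ times. (Her theorem partitions $X$ into groups of polylogarithmic size. Take one terminal from each group.) By Proposition 1, we get $|X'|=\tilde\Omega(w_1)$.

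Let $H$ be the hypercube of dimension $r$, with $K$ as in Lemma 4. Replace each vertex $u$ by a square grid of side $rK$, called its block. At $u$, number by $1,\dots,rK$ the pairs $(g,j)$ with $g$ an edge at $u$ and $1\le j\le K$.

Suppose that $g=uu'$ and that $(g,j)$ has number $i$ at $u$ and $i'$ at $u'$. Join position $(i,i)$ in the block of $u$ to position $(i',i')$ in the block of $u'$. The *lane* of $(g,j)$ consists of this edge together with the row and the column through each of its ends. Lanes are connected and edge-disjoint, and any two that enter the same block intersect.

The new graph has $O(2^rr^8)$ vertices and degree at most 5. Choose $r$ maximal such that its vertices can be mapped injectively into $X'$. If no $r\ge2$ works, the lemma is trivial. Split its edges into six matchings and route each of them. Since $G$ has bounded degree, the images of the lanes form a system of $K$ tracks with overlap $O(1)$. Now apply Lemmas 4 and 5, with $2^r=\tilde\Omega(w_1)$. $\square$

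**Lemma 7.** For every $s$ and every integer $1\le L\le\lceil\log n\rceil$, $\mathrm{SINK}(G,s,2L)$ needs $\tilde\Omega(w_2/n^{1/L})$ quantum queries.

*Proof.* We use Räcke's theorem [Rä, HHR], followed by randomized rounding [RT], in this form. There is a laminar family $\mathcal L$ of proper subsets of $V$, containing all singletons, with the following property. Suppose that each $S\in\mathcal L$ separates $O(c(S))$ pairs from a given list of vertex pairs. Then the pairs can be joined by paths that use each edge $O(\log^{O(1)}n)$ times.

*Step 1: placing tokens.* Let $U$ attain the maximum in the definition of $w_2$. Replace each member of $\mathcal L$ that is not $U$-small by its complement. This does not change the cuts. The replaced members form a chain, and every other member lies inside or is disjoint from each of them. So the family remains laminar. It still contains the singletons, and now all its members are $U$-small.

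Place tokens on vertices one at a time, subject to the rule that each $S\in\mathcal L$ holds at most $c(S)^2$ tokens. When no token can be added, every vertex lies in a member that holds exactly its limit. The maximal such members partition $V$ into $U$-small sets. The number of tokens is the sum of their values $c(S)^2$, which is at least $w_2^2$.

Each vertex holds $O(1)$ tokens. By laminarity, we can order the tokens so that each member of $\mathcal L$ holds a consecutive run of them.

*Step 2: embedding a grid of blocks.* Let $k$ and $b$ be powers of two with $2kb\le w_2$, and let $H$ be the grid on $\{0,\dots,2k-1\}^2$. Form $H[b]$ by replacing each vertex with a $b\times b$ grid. For each edge of $H$ and each $i\le b$, join the positions $(i,i)$ of the two blocks.

The vertices of $H[b]$ form a square array of side $2kb$. At most $8h$ edges leave a dyadic square of side $h$ in this array. Order the array recursively by quadrants. An interval $I$ in this order is a disjoint union of dyadic squares of side at most $\sqrt{|I|}$, with at most six of each size. So $O(\sqrt{|I|})$ edges leave $I$.

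Map the $i$-th vertex of $H[b]$ to the location of the $i$-th token. The preimage of $S\in\mathcal L$ is an interval of length at most $c(S)^2$, so $O(c(S))$ edges leave it. By Räcke's theorem, all edges of $H[b]$ can be routed in $G$ with polylogarithmic congestion.

*Step 3: reducing the overlap.* For an edge $g$ of $H$ and $i\le b$, the lane $(g,i)$ consists of row $i$ and column $i$ of both blocks, together with the edge joining them. Each edge of $H[b]$ is in at most four lanes. Hence each vertex of $G$ lies in the images of at most $\lambda=O(\log^{O(1)}n)$ lanes, where $\lambda$ does not depend on $k$ or $b$.

Fix $K=O(\log^5n)$ large enough for Lemma 4 for every $k\le w_2$. For each edge $g$, choose $K$ of its $b$ lanes independently and uniformly, and take their images as tracks. The number of tracks through a vertex is a sum of independent indicators with mean at most $\lambda K/b$. It reaches $L$ with probability at most $(\lambda K/b)^L$.

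Let $b$ be the least power of two with $b\ge2\lambda Kn^{1/L}$. By the union bound, some choice has overlap less than $L$. Take $k$ maximal with $2kb\le w_2$. If no $k\ge2$ works, the lemma is trivial. Otherwise $H$ contains the grid $\{0,\dots,k\}^2$, and Lemmas 4 and 5 give the bound $\tilde\Omega(k)=\tilde\Omega(w_2/n^{1/L})$. $\square$

These lemmas combine into the main theorem.

**Theorem 1 (matching bounds).** For each $d\ge2$ there are constants $m_0$ and $C$ with the following property. Let $T$ be any triangulation of $\Delta$ with $n\ge2$ cells and widths $w_1,w_2$. Let $T^*$ be an $(m,\Lambda)$-subdivision of $T$ with $m\ge m_0$. Then
$$\Omega\Big(\frac{w_1}{\log^Cn}\Big)\le R(T^*)\le D(T^*)\le O(\Lambda w_1\log^2n),$$
$$\Omega\Big(\frac{w_2}{n^{C/m}\log^Cn}\Big)\le Q(T^*)\le O(\Lambda w_2\log^4n).$$

*Proof.* The upper bounds are Lemma 2. By Lemma 3, an algorithm for $T^*$ solves $\mathrm{SINK}(G,s,K)$ with constant overhead whenever $m\ge C_0K$. Put $m_0=C_0\max(K_0,2)$. Apply Lemma 6, and apply Lemma 7 with $L=\min(\lceil\log n\rceil,\lfloor m/(2C_0)\rfloor)$. $\square$

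A constant number of barycentric subdivisions gives $m\ge m_0$ and $\Lambda=O(1)$. With $O(\log\log n)$ of them we also get $m\ge\log n$, while $\Lambda$ stays polylogarithmic.

**Corollary 1.** For any $T$, up to factors polylogarithmic in $n$:

1. After a suitable constant number of barycentric subdivisions, $D$ and $R$ both equal the treewidth of $G$.
2. After a suitable $O(\log\log n)$ barycentric subdivisions, this still holds, $Q$ equals $w_2$, and $D$ is at most $Q^2$.

## 4 Planar Triangulations without Subdivision

**Theorem 2.** Let $T$ be any triangulation of a triangle with $n\ge2$ cells. Let $t$ be the treewidth of the graph formed by its vertices and edges. Then each of $D(T)$, $R(T)$ and $Q(T)$ lies between $\Omega(t/\log^{O(1)}t)$ and $O(t\log^2n)$.

*Proof.* The treewidths of a plane graph and its dual differ by at most one [BMT]. So the upper bound follows from Proposition 1 and Lemma 2. It suffices to prove the lower bound for $Q(T)$ and for large $t$.

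*A hard disc.* A planar graph of treewidth $t$ has a grid minor of side $\Omega(t)$ [RST]. It therefore contains a subdivided brick wall of height and width $h=\Omega(t)$. Passing to a subwall, we may assume that the bricks bound discs with disjoint interiors. Peel off ten outer layers, and let $E$ be the closed disc covered by the remaining bricks. Choose a homeomorphism $g:E\to\Delta$ under which each brick has diameter $O(1/h)$. Every cell of $T$ in $E$ lies in one brick.

Consider Kuhn's triangulation of scale $k=\lfloor h/(C'\log h)\rfloor$, for a large constant $C'$. It has $w_2=\Theta(k)$. By Lemma 7, SINK on its dual graph, with $K=O(\log k)$, needs $\Omega(k/\log^{O(1)}k)$ quantum queries.

Given an input of that problem, take $\chi$ from Lemma 3 and color the vertices of $T$ in $E$ by $\chi\circ g$. The map $F$ is $O(k\log k)$-Lipschitz along segments that avoid the interior of the sink. Hence the image of a brick showing all three colors is within distance $O(1/h)$ of the sink. A fully colored cell in $E$ thus reveals the sink after $O(1)$ more queries.

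By the construction in Appendix A.1, $\chi$ divides $\partial\Delta$ into three monochromatic arcs. They do not depend on the input, and each has length $\Omega(1/k)$. It remains to color the vertices outside $E$, independently of the input, without creating a fully colored cell.

*Three paths to the boundary.* In each of the three corresponding arcs of $\partial E$, choose a vertex at which a wall edge leaves $E$. We can choose these vertices $a_0,a_1,a_2$ to be $\Omega(\log h)$ bricks apart. The peeled layers contain three disjoint cycles around $E$. They also contain three disjoint paths, starting at the $a_i$, each of which meets all three cycles. These cycles and paths avoid $\partial\Delta$ and meet $E$ only at the $a_i$.

Call a path from some $a_i$ to $\partial\Delta$ an *exit* if its inner vertices avoid $E$ and $\partial\Delta$. We claim that no two vertices meet all exits. Indeed, one of the three paths and one of the three cycles avoid any two given vertices. Choose an affine function that vanishes at those two vertices and is positive somewhere on that cycle. Follow the path to the cycle, and follow the cycle to a maximum of the function. Every interior vertex of $T$ has a neighbor with a larger value, so we can continue uphill to $\partial\Delta$. This last part avoids both vertices and the disc bounded by the cycle. The claim follows.

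By Menger's theorem there are three disjoint exits. We can also arrange that their ends do not all lie on one side of $\Delta$. Suppose they all lie on the side $y_j=0$. The same uphill walk, using the function $y_j$, gives an exit ending off that side. The end sets of families of disjoint exits are the independent sets of a matroid, namely a gammoid. So this new end extends to the end set of three disjoint exits.

*Completing the coloring.* Divide $\partial\Delta$ into three arcs, each containing one corner and one of the three ends. If two ends lie on a common side, match them in order to the corners of that side, and match the third end to the opposite corner. Otherwise, match each end to the next corner clockwise. Give color $i$ to the arc containing $e_i$ and to the exit ending there. This satisfies the Sperner condition.

Permute the three colors inside $E$ so that each $a_i$ agrees with its exit. The exits cut the region outside $E$ into three discs, and the boundary of each disc shows only two colors. Color its inner vertices with one of those two. No cell outside $E$ is fully colored. $\square$

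## 5 Envy-Free Cake Cutting on Barycentric Subdivisions

A point $y\in\Delta$ describes a division of the cake into pieces of lengths $y_0,\dots,y_d$. In the *preference oracle* model, a query asks a player for a favorite piece of $y$. The answer may be any nonempty piece.

Su's method uses the $r$-th barycentric subdivision $T_r$ of $\Delta$. Its vertices are assigned to the players so that each cell has one vertex per player. A cell is *envy-free* if the owners of its vertices choose different pieces there.

The owners' choices form a Sperner coloring. Conversely, every Sperner coloring arises when all players answer according to it. So finding an envy-free cell has the same query complexity as Sperner's problem on $T_r$.

**Lemma 8.** The widths of $T_r$ are $w_1=\Theta((d!)^r)$ and $w_2=\Theta\big(\min\{d!,\sqrt{(d+1)!}\}^r\big)$.

The proof is in Appendix A.3.

**Theorem 3.** Fix $d\ge2$, and let $d+1$ players be given by arbitrary preference oracles. Up to factors polynomial in $r$, finding an envy-free cell of $T_r$ takes $(d!)^r$ deterministic or randomized queries. Up to such factors, it takes $2^r$ quantum queries if $d=2$, and $((d+1)!)^{r/2}$ if $d\ge3$.

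*Proof.* View $T_r$ as a subdivision of $T_{r-j}$, with $j=O(\log r)$ large enough that $m\ge\max(m_0,\log n)$. Then $\Lambda=r^{O(1)}$. Apply Theorem 1 and Lemma 8. $\square$

Suppose that $r$ is the least integer for which the usual mesh bound $(d/(d+1))^r$ is at most $\epsilon$. The classical cost is then about $\epsilon^{-1.71}$ for three players and $\epsilon^{-6.23}$ for four. The corresponding costs on Kuhn's triangulation are $\epsilon^{-1}$ and $\epsilon^{-2}$.

## 6 Discussion and Conclusion

Subdivision cannot simply be omitted from Theorem 1. The free sum of three $t$-gons is a simplicial 6-polytope with $3t$ vertices. Its Schlegel diagram triangulates a 5-simplex, and the dual graph is a $t\times t\times t$ torus with one vertex removed. Proposition 1 gives $w_1=\Omega(t^2)$ and $w_2=\Omega(t^{3/2})$, yet $3t$ queries reveal the whole coloring.

We leave two questions open. For $d\ge3$, does counting interface vertices instead of facets give matching bounds with no subdivision? For constant $m$, can the factor $n^{C/m}$ be removed from the quantum bound?

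The lower bounds in Theorem 3 allow a player's choice to depend on the whole division. As Hollender and Rubinstein [HR] point out, so do those of [DQS]. We do not claim them for utilities defined on single intervals.

## Appendix

### A.1 Proof of Lemma 3

Color each vertex $y$ of $T$ by $\phi_0(y)=\min\{i:y_i>0\}$. This coloring has exactly one fully colored cell, by downward induction on $i$. The only vertex of color $d$ is $e_d$. A simplex with one vertex of each color $i,\dots,d$ is top-dimensional in the face $y_0=\dots=y_{i-1}=0$. It contains the unique simplex colored $i+1,\dots,d$, which lies on the boundary of that face. So it is unique too. Let $s$ be the fully colored cell.

Let $F_0:\Delta\to\Delta$ be affine on cells, with $F_0(y)=e_{\phi_0(y)}$ at the vertices. It maps each face of $\Delta$ into itself, and each facet of a cell into the sphere $\partial\Delta$. Give the boundaries of all cells the outward orientation. Orient the target sphere so that $F_0$ has degree 1 on $\partial s$. It has degree 0 on the boundary of every other cell.

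Suppose that cells $\sigma$ and $\sigma'$ share a facet $f$, and that $x$ sends $a$ units from $\sigma'$ to $\sigma$. We modify $F_0$ in the relative interior of $f$. First precompose it with a fixed Lipschitz self-map of $f$ that fixes $\partial f$ and collapses a small ball to a point. On that ball, insert a map onto the sphere that keeps the same constant boundary value and raises the degree on $\partial\sigma$ by $a$. It lowers the degree on $\partial\sigma'$ by $a$.

The inserted map can be taken to be $O(K)$-Lipschitz: compose a map of degree $\pm1$ with multiplication of one angular coordinate by $a$. The constants are uniform, because in barycentric coordinates there are only finitely many possibilities for $F_0|_f$.

Call the resulting map $F$. Its degree on $\partial\sigma$ is the net inflow of $x$ at $\sigma$, plus one if $\sigma=s$. This is zero for every $\sigma\ne v$.

A $\lambda$-Lipschitz map $S^{d-1}\to S^{d-1}$ of degree zero, with $\lambda\ge1$, extends to an $O(\lambda)$-Lipschitz map from the ball to $S^{d-1}$. For $d\ge3$ this is a case of the quantitative null-homotopy theorem of [CDMW]. For $d=2$, lift the map to the real line. Use this to extend $F$ over each cell $\sigma\ne v$, with a choice that depends only on the values of $x$ at $\sigma$.

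Let $\chi(y)$ be the first position of a largest coordinate of $F(y)$, and let $\chi=0$ in the interior of $v$. Since $F=F_0$ on $\partial\Delta$, properties (1) and (2) hold. When $d=2$, each point of a boundary edge of $T$ gets the color of a nearest endpoint. This gives the three arcs used in Section 4.

For (3), consider a fully colored cell of $T^*$ inside $\sigma\ne v$. At any one of its vertices, some coordinate $F_i$ is zero. At its vertex of color $i$, we have $F_i\ge1/(d+1)$. But $F$ varies by only $O(K/m)$ on this cell. This is a contradiction once $C_0$ is large. $\square$

### A.2 Proof of Lemma 4

We treat both graphs as grids $\{0,\dots,k\}^r$, with $k=1$ in part (1) and $r=2$ in part (2). Put $\ell=1+\log k$.

*Tiles.* A *tile* is a two-dimensional axis-parallel rectangle of the grid whose sides are dyadic intervals $[a2^j,(a+1)2^j]$. Write $\partial\tau$ for the unit circulation around a tile $\tau$. Each edge lies on the boundary of at most $2r\ell^2$ tiles. Each axis-parallel rectangle of the grid splits into at most $4\ell^2$ tiles.

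Let $\Pi(u,u')$ be the unit flow along the path from $u$ to $u'$ that corrects the coordinates in order. Consider the circulation
$$\Pi(0,u)+\Pi(u,u')-\Pi(0,u').$$
If $u$ and $u'$ differ in one coordinate, it is a signed sum of at most $r$ rectangle boundaries, one for each later coordinate. In general it is therefore a signed sum of at most $4r^2\ell^2$ tile boundaries.

*A coupled pair of inputs.* Below we choose independent random vertices $v,v'$ and a random walk $P$ from $v$ to $v'$, made of $t$ paths of the form $\Pi$. By telescoping,
$$\Pi(0,v)+P-\Pi(0,v')=\sum_\tau y_\tau\,\partial\tau,\qquad\sum_\tau|y_\tau|\le4tr^2\ell^2,$$
with integer coefficients $y_\tau$. Let $Z=400tr^2\ell^2$. Choose each $z_\tau$ independently and uniformly in $\{0,\dots,Z-1\}$, and put $z'_\tau=(z_\tau+y_\tau)\bmod Z$. Define
$$X=\Pi(0,v)+\sum_\tau z_\tau\,\partial\tau,\qquad Y=\Pi(0,v')+\sum_\tau z'_\tau\,\partial\tau.$$

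These are inputs of SINK with sinks $v$ and $v'$, and with $K=1+2r\ell^2Z$. Each of $z$ and $z'$, taken by itself, is uniform and independent of $(v,v',P)$. With probability at least $0.99$ no coordinate wraps around, and then $Y=X+P$. Let $\mathcal G$ be the event that no coordinate wraps around and $v\ne v'$.

*Part (1).* This is a relational adversary argument in the style of [Aa]. Related end-of-line bounds on sparse graphs appear in [GR].

Choose $v,u,v'$ independently and uniformly, and let $P=\Pi(v,u)+\Pi(u,v')$. Then $K=O(r^3)$, and each of the two paths contains a given edge with probability $2^{-r}$.

Run a $q$-query algorithm on $X$ and on $Y$ with the same coins. With probability at least $1/3-0.01-2^{-r}>0.07$, the event $\mathcal G$ holds and both runs are correct. The runs then diverge at an edge of $P$ that both of them query.

The path $\Pi(u,v')$ is independent of $X$, so the run on $X$ queries it with probability at most $q2^{-r}$. Likewise, the run on $Y$ queries $\Pi(v,u)$ with probability at most $q2^{-r}$. Hence $q=\Omega(2^r)$.

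*Part (2).* We follow the adversary method of [Am1]. Choose $v,v'$ uniformly in $\{0,\dots,k-1\}^2$. Let $B_j(v)$ be the dyadic block of $2^j\times2^j$ vertices containing $v$.

For $0\le j\le\log k$, choose uniform points $u_j\in B_j(v)$ and $u'_j\in B_j(v')$, with $u_{\log k}=u'_{\log k}$. Let $P$ visit $u_0,\dots,u_{\log k},\dots,u'_0$ by paths $\Pi$. Then $t=2\log k$ and $K=O(\log^5k)$.

The path from $u_{j-1}$ to $u_j$ stays in $B_j(v)$ and uses only rows and columns of its endpoints. So it contains a given edge with probability $O(2^{-j})$. Hence
$$\Pr[e\in P\mid v,v']\le a_e(v)+a_e(v'),\qquad a_e(v)=C''\sum_j2^{-j}\,\mathbf 1[e\subseteq B_j(v)],$$
for a constant $C''$. Since $\Pr[e\subseteq B_j(v)]\le4^j/k^2$, the triangle inequality gives
$$\big(\mathbb E\,a_e(v)^2\big)^{1/2}=O(\log k/k).$$

Let $\psi(X)$ be the current state of the algorithm on $X$, and put $W=\mathbb E[\mathbf 1_{\mathcal G}\langle\psi(X),\psi(Y)\rangle]$. Initially $W=\Pr[\mathcal G]>1/2$. At the end, correctness gives $|W|\le\frac{2\sqrt2}{3}\Pr[\mathcal G]$.

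Consider one query. Let $\beta_e(X)$ be the norm of the component of $\psi(X)$ that queries $e$, and let $b_e(v)^2=\mathbb E[\beta_e(X)^2\mid v]$. Then $\sum_eb_e(v)^2=1$. The query changes $W$ by at most
$$\begin{aligned}
2\sum_e\mathbb E\big[\mathbf 1[e\in P]\,\beta_e(X)\beta_e(Y)\big]
&\le2\sum_e\mathbb E\big[(a_e(v)+a_e(v'))\,b_e(v)b_e(v')\big]\\
&\le4\sum_e\big(\mathbb E\,a_e(v)^2\big)^{1/2}\,\mathbb E\,b_e(v)^2\\
&=O(\log k/k).
\end{aligned}$$
The first inequality is Cauchy–Schwarz conditional on $(v,v',P)$. The second uses the independence of $v$ and $v'$, and Cauchy–Schwarz again. So $\Omega(k/\log k)$ queries are needed. $\square$

### A.3 Proof of Lemma 8

Put $A=(d+1)!$ and $B=d!$, so that $n=A^r$. A *block of height $j$* is the set of $A^j$ cells of $T_r$ inside one cell of $T_{r-j}$. Each facet of a block consists of $B^j$ small facets. A block of positive height has $A$ child blocks.

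*Upper bounds.* Given $U$, take a smallest block containing more than half of $U$. It has positive height. Its children and its complement are $U$-small, and each has $c=O(B^r)$. So $w_2\le w_1=O(B^r)$. Also $w_2=O(A^{r/2})$ by Proposition 1.

*Disjoint paths.* We claim that any two facets of a block of height $j$ are joined inside it by $B^j$ disjoint dual paths, which match their small facets bijectively. The case $j=0$ is trivial.

For $j=1$, the cells correspond to the orderings of the $d+1$ corners. Two cells are adjacent when they differ by a swap of neighbors. A cell rests on the facet opposite corner $a$ exactly when $a$ comes last. To reach the facet opposite $a'$, move $a$ to the left until it has just passed $a'$, and then move $a'$ to the right end.

Two things stay fixed along this path: the order of the other corners, and the position of the earlier of $a$ and $a'$. They determine the starting cell, so the $d!$ paths are disjoint. Each path enters and leaves each cell through different facets. Substituting the paths of height $j-1$ into each child therefore proves the claim by induction.

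*Isoperimetry.* For each block, fix one facet and take the uniform distribution on the cells resting on it. For a block of height $j$, the distribution of any child can be moved to that of the block with load $O(B^{-j})$ per edge, staying inside the block. Indeed, the target is an average of uniform distributions on facets of children. Each of these is reached through a chain of at most $A$ children, using the disjoint paths above.

Concatenating these flows gives a unit flow $f_v$ from each cell $v$ to one common distribution, with
$$|f_v(e)|=O\Big(\sum_jB^{-j}\,\mathbf 1[e\text{ lies in the block of height }j\text{ containing }v]\Big).$$

Let $|S|\le n/2$, and choose $S'\subseteq V\setminus S$ with $|S'|=|S|$. The flow $\sum_{v\in S}f_v-\sum_{v\in S'}f_v$ sends $|S|$ units out of $S$. Its load on any edge is
$$O\Big(\sum_jB^{-j}\min(|S|,A^j)\Big)=O(|S|^{1-\gamma}),\qquad\gamma=\frac{\log B}{\log A}.$$
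Hence $c(S)=\Omega(|S|^\gamma)$. Since $n^\gamma=B^r$, Proposition 1 gives both lower bounds. $\square$
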